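\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Summits of Brownian tents and the law of the maximum on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A summit of a function on $C=[0,1]^p$ is a point that is highest on each of the $p$ lines through it parallel to the axes. An exact Rice formula is obtained for the summits of the Brownian tent (or pillow), of the Brownian sheet and of the fields intermediate between them. The tent has on average $(2p-1)!/(p-1)!$ summits, with uniform intensity on $C$, and the two-parameter sheet has on average $\pi$. The formula gives an explicit bound for the tail of the maximum at every level, the second term of the expansion of that tail, and the height of the tent as $p\to\infty$, which is $2^{-p}\sqrt{p\log(2\pi p\log p)+o(p)}$. An application to uniformity tests closes the article.
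\end{abstract}

\section{Introduction}

The law of the maximum of a Gaussian field on the hypercube $C=[0,1]^p$ is needed whenever a multivariate test is based on a supremum norm. The Brownian sheet, the Kiefer process and the Brownian pillow appear in this way in regression, change point and independence problems.

Caba\~na and Caba\~na \cite{CC} write the Brownian sheet as a sum of $2^p$ independent ramps. Each ramp extends a Brownian pillow, which they call a {\em Brownian tent}, from a face of $C$. They test uniformity through the $L^2$ norms of the tents, whose laws follow from Karhunen--Lo\`eve expansions. No comparable description of the height of a tent is available when $p\geq2$.

A number of articles deal with such maxima. For the two-parameter sheet $W$, Goodman's lower bound \cite{Go} and the reflection inequality give
\begin{equation}\label{goodman}
4\int_u^\infty s\,\overline\Phi(s)\,ds\leq\pr\{\max W>u\}\leq4\overline\Phi(u),
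\end{equation}
where $\Phi=1-\overline\Phi$ is the standard Normal c.d.f., with density $\varphi$. Caba\~na and Wschebor \cite{CW} obtain bounds for the pinned sheet. The leading term of the tail can be found, for fixed $p$, by the methods of \cite{HS,Pi}; see also \cite{BK}. The pillow is studied by means of logarithmic asymptotics and simulation in \cite{KP}, and in the presence of a trend in \cite{Ha}. We know of no result that gives the second term of the tail for the sheet or the pillow, or the sharp height of the pillow when $p$ grows.

For smooth fields much more is known, because Rice formulas count their local maxima \cite{AW}. A Brownian tent has infinitely many local maxima. We ask instead how many of its points are highest along each of the $p$ coordinate lines through them, and where those points lie. These {\em summits} are the pure Nash equilibria of the game in which $p$ players choose one coordinate each and all receive the value of the field. Equilibria have been counted in finite random games (see \cite{RS,MQS}), but apparently not for Brownian fields.

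The question has an exact answer, given in Section \ref{summits}. It rests on moving the base point of the decomposition in \cite{CC} from the vertex $(1,\dots,1)$ to the interior of $C$. Section \ref{maximum} derives the consequences for the maximum, and Section \ref{tests} applies them to tests. The longer proofs are collected in the Appendix.

\section{Summits of Brownian tents and of the Brownian sheet}\label{summits}

Let $J=\{1,\dots,p\}$, fix $H\subset J$ and put $h=\#H$. Throughout, $X$ is the continuous centred Gaussian field on $C$ with covariances
$$\E X(s)X(t)=\prod_{j\in J}k_j(s_j,t_j),\qquad
k_j(x,x')=\begin{cases}x\wedge x'-xx',&j\in H,\\ x\wedge x',&j\notin H,\end{cases}$$
and $\sigma(t)$ is the standard deviation of $X(t)$. In the terms of \cite{CC}, $X$ is the sum of the Brownian ramps whose index contains $H$. It is the tent if $H=J$, the sheet if $H=\emptyset$, and the Kiefer process if $p=2$, $h=1$.

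We write $a[j,x]$ for the point $a$ with its $j$-th coordinate replaced by $x$. The functions $x\mapsto X(a[j,x])$ are the {\em sections} through $a$.

\subsection{Decomposition around an interior point}

Fix $a\in(0,1)^p$. On $\{s:\sigma(s)>0\}$ introduce the coordinates
$$\theta_j=\frac{s_j-a_j}{k_j(s_j,a_j)}.$$
The range of $\theta_j$ is $\R$ if $j\in H$, and $(-\infty,(1-a_j)/a_j]$ otherwise. Put
$$\lambda_j(s_j)=\frac{k_j(s_j,a_j)}{k_j(a_j,a_j)}=\frac1{1+\mu_j},\qquad
\mu_j=\begin{cases}a_j\theta_j^++(1-a_j)\theta_j^-,&j\in H,\\ \theta_j^-,&j\notin H,\end{cases}$$
and $\Pi=\prod_j(1+\mu_j)$. Let $\theta\sqcap\theta'$ be $|\theta|\wedge|\theta'|$ if $\theta\theta'>0$, and $0$ otherwise.

\begin{lemma}\label{dec}
There are a standard Normal variable $Z$ and centred Gaussian fields $B_K$, $\emptyset\neq K\subset J$, with covariances $\prod_{j\in K}\theta_j\sqcap\theta'_j$, all independent, such that
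\begin{equation}\label{rep}
X(s)=\frac{\sigma(a)}{\Pi}\Big(Z+\sum_{j\in J}B_j(\theta_j)+Y(\theta)\Big),\qquad Y=\sum_{\#K\geq2}B_K .
\end{equation}
\end{lemma}

{\bf Proof.} Distinguishing the positions of $s_j,s_j'$ with respect to $a_j$, one checks that
$k_j(s_j,s_j')=k_j(a_j,a_j)\lambda_j(s_j)\lambda_j(s_j')(1+\theta_j\sqcap\theta_j')$.
The product over $j$ shows that both sides of (\ref{rep}) have the same law. Each $B_K$ vanishes when one of its arguments does, so the terms are recovered from their sum by inclusion and exclusion.\qed

Local decompositions of this kind are a usual tool for the sheet (see \cite{DW}). We shall use this consequence: given $X(a)$, the $2p$ halves of the sections through $a$ are independent of each other and of $Y$.

\subsection{A Rice formula for the summits}

\begin{definition}
A point $t\in(0,1)^p$ is a summit if $X(t)>0$ and $X(t)\geq X(t[j,x])$ for all $j\in J$ and $x\in[0,1]$. The set of summits is denoted $\cal S$.
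\end{definition}

A {\em Bessel process with drift} $c>0$ is a process $|\beta(\theta)+c\theta e|$, $\theta\geq0$, where $\beta$ is a standard Brownian motion in $\R^3$ and $e$ is a unit vector. A {\em meander of length} $\ell$ is a Brownian motion started at $0$ and conditioned to be positive on $(0,\ell]$.

Given $t\in(0,1)^p$ and $z>0$, take $a=t$ and define {\em depth processes} $D_j(\theta_j)\geq0$. Their $2p$ halves, read outwards from $\theta_j=0$, are independent of each other and of $Y$, and
\begin{itemize}
\item if $j\in H$, the right and left halves are Bessel processes with drifts $zt_j$ and $z(1-t_j)$;
\item if $j\notin H$, the right half is a meander of length $(1-t_j)/t_j$ and the left half is a Bessel process with drift $z$.
\end{itemize}
Let $X^{t,z}$ be the field (\ref{rep}) with $Z$ replaced by $z$ and $B_j$ replaced by $z\mu_j-D_j$. It has a summit of height $z\sigma(t)$ at $t$.

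\begin{theorem}\label{rice}
The set $\cal S$ is a.s. finite and, for every Borel function $F\geq0$ of a point of $C$ and a continuous function on $C$,
\begin{equation}\label{riceeq}
\E\sum_{t\in\cal S}F(t,X)=\int_C\int_0^\infty\E F(t,X^{t,z})\,w(t)\,z^{p+h}\varphi(z)\,dz\,dt,
\end{equation}
where $w(t)=2^h\prod_{j\notin H}\sqrt{2/(\pi t_j(1-t_j))}$.
\end{theorem}

The proof is in \S\ref{proofrice}. Integration in $z$ and then in $t$ answers our question.

\begin{corollary}
The intensity of $\cal S$ is proportional to a product of uniform laws ($j\in H$) and arcsine laws ($j\notin H$), and
$$\E\,\#{\cal S}=2^{p+h-1}\pi^{(p-h-1)/2}\,\Gamma\Big(\frac{p+h+1}2\Big).$$
For the tent this is $(2p-1)!/(p-1)!$. When $p=2$, the sheet, the Kiefer process and the tent have on average $\pi$, $4$ and $6$ summits.
\end{corollary}

\section{The probability law of the maximum}\label{maximum}

\subsection{An expression for the density and an upper bound}

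Let $M=\max_CX$, which is a.s. positive. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, a.s. attains its supremum at most once (\cite{KiP}, Lemma 2.6). Applied on $\{\sigma>0\}$, this shows that $M$ is attained at a single point.

That point is not on a face $\{s_j=1\}$ with $j\notin H$. Indeed, $X(s)-s_jX(s[j,1])$ is independent of the restriction of $X$ to the face. Given that restriction, if its maximum is positive, the $j$-th section through its highest point is a nondegenerate bridge, which a.s. exceeds its final value.

Hence exactly one summit is the highest point of $X$. Let $\kappa(t,z)$ be the probability that $t$ is a highest point of $X^{t,z}$. By (\ref{rep}), with $\mu_K=\prod_{j\in K}\mu_j$,
\begin{equation}\label{kappa}
\kappa(t,z)=\pr\Big\{\sum_{\#K\geq2}(B_K-z\mu_K)\leq\sum_{j\in J}D_j\ \mbox{ for all }\theta\Big\}.
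\end{equation}
Theorem \ref{rice} gives the following analogue of the formula of Aza\"{\i}s and Wschebor for smooth fields \cite{AW}.

\begin{corollary}\label{bound}
For every $u\geq0$,
\begin{align*}
\pr\{M>u\}&=\iint_{z\sigma(t)>u}\kappa(t,z)\,w(t)z^{p+h}\varphi(z)\,dz\,dt\\
&\leq\Lambda(u):=\iint_{z\sigma(t)>u}w(t)z^{p+h}\varphi(z)\,dz\,dt .
\end{align*}
For the two-parameter tent, in terms of the modified Bessel functions,
\begin{equation}\label{bessel}
\Lambda(u)=8u^2e^{-4u^2}\big(3{\rm K}_1(4u^2)-{\rm K}_0(4u^2)\big).
\end{equation}
\end{corollary}

{\bf Proof.} Only (\ref{bessel}) remains to be shown. Let $k(r)=e^{-r/2}{\rm K}_0(r/2)$. For $\nu>0$, (\ref{riceeq}) gives
$$\E\sum_{t\in\cal S}(8X(t)^2)^\nu=(2\nu+3)\frac{\sqrt\pi\,\Gamma(\nu+1)^2}{\Gamma(\nu+3/2)}=(2\nu+3)\int_0^\infty r^\nu k(r)\,dr .$$
By uniqueness of Mellin transforms, $\Lambda(u)=2rk(r)+3\int_r^\infty k$ at $r=8u^2$. Finally, $\int_r^\infty k=re^{-r/2}({\rm K}_1-{\rm K}_0)(r/2)$.\qed

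A change of variables makes the first formula easier to use. Put $y=2^hz\sigma(t)$, and define $v_j$ by $e^{-v_j}=4t_j(1-t_j)$ for $j\in H$ and $e^{-v_j}=t_j$ for $j\notin H$. With $V=\sum_jv_j$ we have $z=ye^{V/2}$. The vector $v$ determines $t$ up to reflections $t_j\mapsto1-t_j$, $j\in H$, which do not change $\kappa$. The image of $w(t)dt$ is
$$(2/\pi)^{(p-h)/2}\prod_{j\in H}e^{-v_j/2}\prod_{j\in J}(e^{v_j}-1)^{-1/2}\,dv .$$
Therefore $2^hM$ has the density
\begin{equation}\label{dens}
f(y)=f_0(y)\,\E[\Psi\,\kappa(t,z)],\qquad f_0(y)=2^{p-h}(2\pi)^{h/2}y^h\varphi(y),
\end{equation}
where $v_j=\xi_j/y^2$, the $\xi_j$ are i.i.d. $\chi^2_1$ variables, and
$$\Psi=\exp\Big\{\frac{p+h+1}2V-\frac{y^2}2(e^V-1-V)\Big\}\prod_{j\in H}e^{-v_j/2}\prod_{j\in J}\sqrt{\frac{v_j}{e^{v_j}-1}} .$$
In the same way, $\Lambda(u)$ is the integral of $f_0\,\E\Psi$ over $y>2^hu$. Notice that $\Psi\leq e^{(p+h+1)V/2}$.

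\subsection{The second term of the tail}

A high summit can fail to be the highest point when two of its sections return close to their maxima, so that a term $B_{\{i,j\}}$ makes up the difference. The next lemma, proved in \S\ref{proofkappa}, measures this effect.

\begin{lemma}\label{kap}
Let $z\geq1$, $t_j\in[1/4,3/4]$ for $j\in H$ and $t_j\geq1/2$ for $j\notin H$. For $j\notin H$ put $\ell_j=z^2(1-t_j)/t_j$, and let $\ell=\sum_{j\notin H}\ell_j$.
\begin{itemize}
\item[(i)] $z^2(1-\kappa(t,z))\leq c_p(1+\ell)^{p^2}$, where $c_p$ depends only on $p$.
\item[(ii)] If $z\to\infty$, $t_j\to1/2$ for $j\in H$ and $\ell_j\to\xi_j\in(0,\infty)$ for $j\notin H$, then
$$z^2(1-\kappa(t,z))\to\frac14\sum_{i<j}m_im_j,\qquad
m_j=\begin{cases}4,&j\in H,\\1+\sqrt{\pi\xi_j/2},&j\notin H.\end{cases}$$
\end{itemize}
\end{lemma}

\begin{theorem}\label{second}
As $y\to\infty$, the density (\ref{dens}) of $2^hM$ satisfies
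$$f(y)=f_0(y)\Big(1-\frac{\gamma+o(1)}{y^2}\Big),\qquad
\gamma=\frac52\binom h2+h(p-h)+\frac12\binom{p-h}2 ,$$
and $\pr\{M>u\}=\Lambda(u)(1-O(u^{-2}))$ as $u\to\infty$. In particular, for the sheet $W$ and the tent $T$,
\begin{align*}
\pr\{\max W>y\}&=2^p\,\overline\Phi(y)\Big(1-\frac{p(p-1)+o(1)}{4y^2}\Big),\\
\pr\{2^p\max T>y\}&=(\sqrt{2\pi}\,y)^{p-1}e^{-y^2/2}\Big(1-\frac{(p-1)(5p-4)+o(1)}{4y^2}\Big).
\end{align*}
\end{theorem}

{\bf Proof.} The event $\{V>1/4\}$ has exponentially small probability and contributes an exponentially small amount to $\E\Psi$. On its complement $\Psi$ is bounded and Lemma \ref{kap} applies. There, both $y^2|\Psi-1|$ and $y^2(1-\kappa)$ are bounded by a polynomial in $\Xi=\sum_j\xi_j$. Dominated convergence gives
$$y^2(\E\Psi-1)\to\E\Big[\frac{p+h+1}2\Xi-\frac{\Xi^2}4-\frac12\sum_{j\in H}\xi_j-\frac\Xi4\Big]=\frac{(p-1)(p+2h)}4 .$$
For $j\notin H$ we have $\ell_j=z^2(e^{v_j}-1)\to\xi_j$ and $\E m_j=2$, so that
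$$y^2\,\E[\Psi(1-\kappa)]\to4\binom h2+2h(p-h)+\binom{p-h}2 .$$
The second limit minus the first is $\gamma$. The other statements follow by integration, since $\int_y^\infty x^h\varphi(x)dx=y^{h-1}\varphi(y)(1+(h-1)y^{-2}+O(y^{-4}))$.\qed

The lower bound in (\ref{goodman}) equals $4\overline\Phi(u)(1-u^{-2}+O(u^{-4}))$. Thus the true probability is asymptotically halfway between the two classical bounds.

\subsection{The height of a tent with many parameters}

Since (\ref{dens}) is exact, it can also be used when the dimension grows.

\begin{theorem}\label{high}
Let $M_p$ be the maximum of the $p$-parameter Brownian tent, and put $y_b=\sqrt{p\log(2\pi p\log p)+bp}$. As $p\to\infty$,
\begin{itemize}
\item[(i)] $\pr\{2^pM_p>y_b\}=e^{-bp/2+o(p)}$ for each $b>0$;
\item[(ii)] $4^pM_p^2/p-\log(2\pi p\log p)\to0$ in probability.
\end{itemize}
\end{theorem}

The proof is in \S\ref{proofhigh}. At these levels $\gamma/y^2$ is of order $p/\log p$, so the expansion of Theorem \ref{second} cannot be used.

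\section{Uniformity tests based on the supremum norms of the tents}\label{tests}

For an i.i.d. sample $U_1,\dots,U_n$ with a continuous distribution on $C$, the empirical tents of \cite{CC} are
$$T_{n,H}(t)=\frac1{\sqrt n}\sum_{i=1}^n\prod_{j\in H}(\un_{\{U_{i,j}\leq t_j\}}-t_j),\qquad\emptyset\neq H\subset J .$$
Under uniformity they converge jointly, in the supremum norm, to independent Brownian tents. Under any other law at least one of their norms tends to infinity. Let $\Lambda_h$ be the function $\Lambda$ of the $h$-parameter tent, and set
$$\bar p_{n,H}=\min\{1,\,2\Lambda_{\#H}(\|T_{n,H}\|_\infty)\}.$$

By Corollary \ref{bound} and symmetry, $\bar p_{n,H}$ is at least the $p$-value computed from the limit law. The minimum test and the sum test of \cite{CC} are monotone in the $p$-values. Applied to the $\bar p_{n,H}$, they therefore have asymptotic level at most the nominal one, are consistent, and need no simulation of the null laws. For example, (\ref{bessel}) gives $2\Lambda_2(0.87)<0.05$.

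\section{Final comments}

Counting summits does for these nondifferentiable fields what counting critical points does for smooth ones. It gives an explicit bound at every level whose relative error vanishes in the tail, together with an exact expression for that error.

We have not found $\kappa$ in closed form, nor the law of $\#\cal S$ beyond its mean. The powers of the tests of Section \ref{tests} have not been studied.

\section{Appendix}

The sign $\lesssim$ denotes an inequality up to a constant factor. We use Dudley's entropy bound and the Borell--TIS inequality in their standard forms (\cite{AT}, Theorems 1.3.3 and 2.1.1).

\subsection{The minimum of a depth process}

\begin{lemma}\label{depth}
Let $D$ be a Bessel process with drift $c$ or a meander of length $\ell$, and let $I(\delta)=\inf_{\theta\geq\delta}D(\theta)$, with $\inf\emptyset=\infty$. On $[0,\infty)$, $I(\delta)$ has a density $g_\delta$ that satisfies, respectively,
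\begin{align*}
g_\delta(y)&\leq\delta^{-1/2}e^{-(y-c\delta)^2/2\delta},&\int_0^\infty g_\delta(0)\,d\delta&=1/c,\\
g_\delta(y)&\leq2\delta^{-1/2}\un_{\{\delta\leq\ell\}},&\int_0^\infty g_\delta(0)\,d\delta&=\sqrt{\pi\ell/2}.
\end{align*}
At $y=0$ it is jointly continuous in $y$, $\delta>0$ and the parameter $c$ or $\ell$.
\end{lemma}

{\bf Proof.} Put $q_m=m(2\pi\delta^3)^{-1/2}e^{-m^2/2\delta}$. The Bessel process with drift is a Brownian motion with drift $c$ conditioned to stay positive \cite{RP}. The density of $D(\delta)$ at $m$ is $2c^{-1}q_m\sinh(cm)e^{-c^2\delta/2}$. From $m$ the process stays above $y<m$ with probability $(1-e^{-2c(m-y)})/(1-e^{-2cm})$. Hence
$$g_\delta(y)=2\int_y^\infty q_m\,e^{2cy-cm-c^2\delta/2}\,dm .$$
The bound follows on replacing the factor $m$ in $q_m$ by $m+c\delta$. The integral follows from $\int_0^\infty q_me^{-c^2\delta/2}d\delta=e^{-cm}$.

For the meander and $\delta<\ell$, let $\psi$ be the density of the absolute value of a centred Normal variable with variance $\ell-\delta$. The density of $D(\delta)$ is $\sqrt{2\pi\ell}\,q_m\int_0^m\psi$, and the same argument gives
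$$g_\delta(y)=\sqrt{2\pi\ell}\int_y^\infty q_m\,\psi(m-y)\,dm,\qquad g_\delta(0)=\sqrt{\frac{2(\ell-\delta)}{\pi\ell\delta}} .$$
For the bound, use $q_m\leq1/(\delta\sqrt{2\pi e})$ if $\delta\geq\ell/2$. Otherwise use $\psi\leq2/\sqrt{\pi\ell}$ and $\int_0^\infty q_m\,dm=(2\pi\delta)^{-1/2}$. The remaining assertions are read from these formulas.\qed

\subsection{Proof of Theorem \ref{rice}}\label{proofrice}

For $p=1$ the theorem is classical. The maximizer of a Brownian motion on an interval has the arcsine law and, given it, the two pieces of the path seen from the maximum are independent meanders (Denisov \cite{De}). Conditioning on their final values gives the following (see \cite{Im,PY}).

For a standard Brownian motion or bridge $L$ on $[0,1]$, the maximizer $t$ and $z=L(t)/\sigma(t)$ have joint density $w(t)z^{1+h}\varphi(z)$. Given them, the two pieces of $L(t)-L$ are independent. A piece that goes to a free end is a meander. A piece that goes to an end where $L$ vanishes is the norm of a three-dimensional Brownian bridge from $0$ to $L(t)e$. In the coordinates of Lemma \ref{dec} with $a=t$, that bridge is $\sigma(t)\lambda(\beta(|\theta|)+z\mu e)$. This is (\ref{riceeq}) for $p=1$.

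For general $p$ we follow the usual plan for Rice formulas: an approximate count, a lemma that excludes degenerate points, and a passage to the limit. Two lemmas are needed. We write $\|L\|_{2/5}$ for the H\"older norm of exponent $2/5$.

\begin{lemma}\label{line}
Let $p=1$, $L=X$, and let $\tau$ be the maximizer of $L$. For $a\in(0,1)$ and $z>0$ define
$$Q_\eta=(2\eta)^{-1}\,\pr\{L\in\cdot\,,\ |\tau-a|<\eta\mid L(a)=z\sigma(a)\}.$$
As $\eta\to0$:
\begin{itemize}
\item[(i)] the mass of $Q_\eta$ is bounded, locally uniformly in $(a,z)$;
\item[(ii)] the variables $\|L\|_{2/5}$ and $\sup_{x\neq\tau}|x-\tau|^{3/5}/(L(\tau)-L(x))$ are asymptotically tight under $Q_\eta$;
\item[(iii)] for a.e. $(a,z)$, $Q_\eta$ converges weakly to $w(a)z^{1+h}$ times the law of $X^{a,z}$.
\end{itemize}
\end{lemma}

{\bf Proof.} Consider the window $[a-d,a+d]$, where $2d=a\wedge(1-a)$. On it, the conditional law of $L$ has a density with respect to the law of a two-sided Brownian motion $\omega$ with $\omega(a)=z\sigma(a)$. This density is a continuous function of the end values, bounded locally uniformly in $(a,z)$. Given the window, the outer pieces are Brownian bridges or motions that depend affinely on those end values, and their maxima have no atoms.

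Thus, for $G$ bounded and continuous and $\eta<d$,
$$Q_\eta(G)=(2\eta)^{-1}\E[\Gamma(\omega);\,|\tau(\omega)-a|<\eta].$$
Here $\Gamma(\omega)$ is the density times the conditional expectation of $G(L)$ restricted to the event that the outer pieces stay below $\max\omega$. The function $\Gamma$ is bounded, and it is continuous at every $\omega$ whose maximum is not at an end of the window.

Apply Denisov's theorem to $\omega$. It gives $\pr\{|\tau(\omega)-a|<\eta\}\sim2\eta/(\pi d)$, hence (i). It also shows that, given this event, $\omega$ converges in law to $z\sigma(a)$ minus two independent meanders. So $Q_\eta$ has a weak limit $Q_0$, under which the outer pieces stay strictly below the maximum.

Meanders and outer pieces are H\"older of exponent $2/5$. By Lemma \ref{depth}, a meander of length at most one goes below $\varepsilon\theta^{3/5}$ with probability $\lesssim\sum_{n\geq0}\varepsilon2^{-n/10}$. Together with the strict gap outside the window, this proves (ii).

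Finally, let $F$ be bounded and continuous, and let it vanish unless $(a,L(a))$ is in a compact subset of $(0,1)\times(0,\infty)$. Then
$$\iint Q_\eta(F(a,\cdot))\varphi(z)\,dz\,da=\E\,\frac1{2\eta}\int_{|a-\tau|<\eta}F(a,L)\,da\to\E F(\tau,L).$$
Comparison with (\ref{riceeq}) for $p=1$ identifies $Q_0$ for a.e. $(a,z)$.\qed

\begin{lemma}\label{sharp}
Let ${\cal K}\subset(0,1)^p\times(0,\infty)$ be compact. Almost surely there is $A<\infty$ such that every summit $t$ with $(t,X(t))\in\cal K$ satisfies
$$X(t)-X(t[j,x])\geq|x-t_j|^{3/5}/A\quad\mbox{for all }j\mbox{ and }x .$$
\end{lemma}

{\bf Proof.} For $\eta=2^{-n}$ put $\varepsilon=\eta^{1/2-1/(80p)}$ and $\delta=\eta^{9/10}$. Almost surely, for large $n$, $\|s-s'\|_\infty\leq\eta$ implies $|X(s)-X(s')|\leq\varepsilon$.

Suppose that one of our summits has $X(t[j,x])\geq X(t)-\varepsilon$ for some $j$ and $x$ with $|x-t_j|\geq2\delta$. Let $a$ be a nearest point of the grid of mesh $\eta$, and $m=X(a)$. Then $(a,m)$ is in a fixed compact neighbourhood of $\cal K$, and
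\begin{itemize}
\item all $2p$ half sections through $a$ stay below $m+2\varepsilon$;
\item the maximum of one of them, over the distances $\geq\delta$ from $a$, belongs to $[m-3\varepsilon,m+2\varepsilon]$.
\end{itemize}

Fix $a$ and condition on $m$. The half sections are independent Brownian motions or bridges to $0$, with lengths and variance parameters bounded above and below. By the reflection principle, each stays below $m+2\varepsilon$ with probability $\lesssim\varepsilon$. Each does so up to distance $\delta$ with probability $\lesssim\varepsilon\delta^{-1/2}$, because that initial piece has a bounded density with respect to Brownian motion.

Given the value $y$ at distance $\delta$, the maximum of the remaining piece has a density near $m$ that is bounded uniformly in $y$. This is clear for a motion. For a bridge of total variance $l$, the density at $r\geq y^+$ is $2l^{-1}(2r-y)e^{-2r(r-y)/l}\leq2r/l+1/r$.

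The probability that some grid point has both properties is therefore
$$\lesssim\eta^{-p}\,\varepsilon^{2p-1}\cdot\varepsilon\delta^{-1/2}\cdot\varepsilon\leq\eta^{1/80}.$$
By the Borel--Cantelli lemma, for all large $n$ and all our summits, $|x-t_j|\geq2\eta^{9/10}$ implies $X(t)-X(t[j,x])\geq\eta^{1/2}$. The lemma follows, since $5/9<3/5$.\qed

{\bf Proof of Theorem \ref{rice}.} It is enough to consider $F\geq0$ bounded, continuous and vanishing unless $(t,X(t))$ is in a compact set $\cal K$ as above. The general case follows by a monotone class argument, and $F=1$ then shows that $\cal S$ is finite.

Let $\tau_j(a)$ be the leftmost maximizer of the $j$-th section through $a$, and $\tau=(\tau_1,\dots,\tau_p)$. Put
$$N=\sum_{t\in\cal S}F(t,X),\qquad N_\eta=(2\eta)^{-p}\int_CF(a,X)\un_{\{\|\tau(a)-a\|_\infty<\eta\}}\,da .$$

{\em Step 1: the limit of $\E N_\eta$.} If $L_j$ are the sections through $a$, (\ref{rep}) reads
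\begin{equation}\label{cross}
X(s)=\sum_jL_j(s_j)\prod_{i\neq j}\lambda_i(s_i)-(p-1)X(a)\prod_i\lambda_i(s_i)+\tilde X(s),
\end{equation}
where $\tilde X=\sigma(a)Y/\Pi$ is independent of the sections. Each $L_j$ is a constant multiple of a standard motion or bridge, and they are independent given $Z=z$. Lemma \ref{line}(i),(iii) and dominated convergence show that $\E N_\eta$ tends to the right-hand side of (\ref{riceeq}).

{\em Step 2: regular points.} Let $\Delta(X)$ be the supremum, over $i\neq j$, $s$, $x$ and $x'$, of
$$\frac{|X(s)-X(s[i,x])-X(s[j,x'])+X(s[i,x][j,x'])|}{|x-s_i|^{2/5}\,|x'-s_j|^{2/5}} .$$
The numerator is the increment of $X$ over a box, and such increments have variance at most the volume of the box. Hence $\Delta(X)<\infty$ a.s., by Kolmogorov's criterion for rectangular increments.

Call $a$ {\em $A$-regular} if $\Delta(X)\leq A$ and
$X(a[j,\tau_j(a)])-X(a[j,x])\geq|x-\tau_j(a)|^{3/5}/A$ for all $j$ and $x$. Let $a$ be $A$-regular, let $a'$ be arbitrary, and put $d=|\tau_j(a')-\tau_j(a)|$. From $\tau_j(a)$ to $\tau_j(a')$, the section through $a$ decreases by at least $d^{3/5}/A$, while the section through $a'$ does not decrease. Changing $a$ into $a'$ one coordinate at a time gives $d^{3/5}/A\leq pA\|a'-a\|_\infty^{2/5}d^{2/5}$. Therefore
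\begin{equation}\label{contr}
\|\tau(a')-\tau(a)\|_\infty\leq A'\|a'-a\|_\infty^2,\qquad A'=(pA^2)^5 .
\end{equation}

{\em Step 3: $N_\eta\to N$ a.s.} By Lemma \ref{sharp}, for some random $A$ all summits with $(t,X(t))\in\cal K$ are $A$-regular fixed points of $\tau$. By (\ref{contr}) they are at mutual distances at least $1/A'$, so there are finitely many. By continuity of $X$, every limit as $\eta\to0$ of points contributing to $N_\eta$ is one of them. Within distance $1/(2A')$ of such a summit, (\ref{contr}) shows that $\{a:\|\tau(a)-a\|_\infty<\eta\}$ lies between the cubes centred at the summit with half sides $\eta\pm4A'\eta^2$. The claim follows.

{\em Step 4: $\E N_\eta\to\E N$.} Fatou's lemma gives $\E N\leq\lim\E N_\eta$. For the converse, fix $A$ and write $N_\eta=N'_\eta+N''_\eta$, where $N'_\eta$ is the contribution of the $A$-regular points.

Two points contributing to $N'_\eta$ satisfy $\|a-a'\|_\infty\leq2\eta+A'\|a-a'\|_\infty^2$. If they are in the same cube of side $1/(2A')$, their distance is thus at most $4\eta$. So $N'_\eta$ is bounded by a nonrandom constant independent of $\eta$, and Step 3 gives $\limsup\E N'_\eta\leq\E N$.

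Since the $\lambda_i$ are Lipschitz, (\ref{cross}) shows, for fixed $a$, that $\Delta(\tilde X)<\infty$ a.s. and that $\Delta(X)\lesssim\Delta(\tilde X)+\sum_j\|L_j\|_{2/5}$. Compute $\E N''_\eta$ as in Step 1. Lemma \ref{line}(i),(ii) and dominated convergence in $(a,z)$ give $\lim_{A\to\infty}\limsup_{\eta\to0}\E N''_\eta=0$, which ends the proof.\qed

\subsection{Proof of Lemma \ref{kap}}\label{proofkappa}

{\em Step 1: localization and scaling.} The hypotheses give $1+\mu_j\geq(1+|\theta_j|)/4$, and $\Pi\geq5/4$ when $\|\theta\|_\infty>1$. If $X^{t,z}$ exceeds $z\sigma(t)$ at such a $\theta$, then
$$\Pi^{-1}\Big(\sum_j|z\mu_j-D_j|+\sum_{\#K\geq2}|B_K|\Big)>z/5 .$$
Each half of $|z\mu_j-D_j|$ is bounded by the norm of a three-dimensional Brownian motion, or is a meander of length at most one. Hence the supremum of the left-hand side has Gaussian tails, uniformly in $t$ and $z$. So (\ref{kappa}) may be restricted to $\|\theta\|_\infty\leq1$, with an error $O(e^{-cz^2})$ for some $c>0$.

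Now multiply $\theta$ by $z^2$ and the inequality in (\ref{kappa}) by $z$, and put $\varepsilon=1/z$. By Brownian scaling, we must estimate the probability of
$${\cal F}=\Big\{\sum_{\#K\geq2}G_K>\sum_jD_j\ \mbox{ for some }\|\theta\|_\infty\leq z^2\Big\},$$
where $G_K=\varepsilon^{\#K-1}B_K-\varepsilon^{2\#K-2}\mu_K$. The drifts of $D_j$ are now $t_j$ and $1-t_j$ for $j\in H$. For $j\notin H$ the drift is $1$ and the meander has length $\ell_j$.

Let $E_K(\rho)$ be the event that $G_K>\rho\sum_{j\in K}D_j$ somewhere in the same range. For $0<\rho<1$,
\begin{equation}\label{incl}
\bigcup_{\#K=2}E_K(1)\subset{\cal F}\subset\bigcup_KE_K(1-\rho)\cup\bigcup_{K\neq K'}\big(E_K(2^{-p}\rho)\cap E_{K'}(2^{-p}\rho)\big).
\end{equation}
For the first inclusion, set the coordinates outside $K$ equal to zero. For the second, if at most one $G_K$ exceeds $2^{-p}\rho\sum_jD_j$ at a point that realizes $\cal F$, then the largest exceeds $(1-\rho)\sum_jD_j$.

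{\em Step 2: dyadic boxes.} Put $I_j(\delta)=\inf_{|\theta|\geq\delta}D_j(\theta)$. All drifts are at least $1/4$, so Lemma \ref{depth} gives
\begin{equation}\label{dip}
\pr\{I_j(\delta)\leq r\}\lesssim r\delta^{-1/2}\min\{1,(1+r+\ell)/\delta\}^{p^2}.
\end{equation}
Let $n=\#K$. Consider the box $\delta_j\leq|\theta_j|\leq2\delta_j$, $j\in K$, where the $\delta_j\leq z^2$ are integer powers of $2$, and let $\delta_*=\max_j\delta_j$. On this box $\sup|B_K|=S\prod_j\delta_j^{1/2}$, where $S$ is independent of the depths and has a fixed law with all moments finite. If $E_K(\rho)$ is realized in the box, then for all $j\in K$
$$I_j(\delta_j)\leq r:=\rho^{-1}\varepsilon^{n-1}S\prod_{i\in K}\delta_i^{1/2}\leq\rho^{-1}S\delta_*^{1/2}.$$
Condition on $S$ and apply (\ref{dip}), keeping its last factor only for one coordinate with $\delta_j=\delta_*$. The probability is
\begin{equation}\label{box}
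\lesssim(1+\ell)^{p^2}\,\varepsilon^{n(n-1)}\,(1+\delta_*)^{-p^2/2}\prod_{j\in K}\delta_j^{(n-1)/2},
\end{equation}
with a constant that depends on $p$ and $\rho$. This is summable over the boxes, because $n(n-1)<p^2$. With (\ref{incl}) it proves (i).

Assume from now on the hypotheses of (ii). By (\ref{box}), the sets with $\#K\geq3$ contribute $O(\varepsilon^6)$. For pairs, all but finitely many boxes can be discarded at the cost of an arbitrarily small multiple of $\varepsilon^2$. If the events of two different pairs are realized in given boxes, then three different $I_j$ are $\lesssim\varepsilon(S+S')$, which has probability $O(\varepsilon^3)$. Hence, for every $\rho>0$, the events $E_K(\rho)\cap E_{K'}(\rho)$ have probability $o(\varepsilon^2)$.

By (\ref{incl}) and Bonferroni's inequality, it remains to prove that for each $\rho>0$
\begin{equation}\label{pair}
\varepsilon^{-2}\,\pr(E_{\{i,j\}}(\rho))\to m_im_j/(4\rho^2).
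\end{equation}

{\em Step 3: where a depth process nearly vanishes.} Fix $\delta,\zeta>0$. As $r\to0$, the set $\{|\theta|\geq\delta:D_j(\theta)\leq r\}$ has diameter greater than $\zeta$ with probability $O(r^2)$. To see this, note that each half meets it with probability $O(r)$, independently of the other. After its first visit, a half is stochastically larger than the process of the same kind started from $0$ (for a meander, with the remaining length), as is seen by coupling the two when they meet. By Lemma \ref{depth}, it makes another visit more than $\zeta$ later with conditional probability $O(r)$.

Let $\vartheta_j$ be a point where $I_j(\delta)$ is attained. Let $\nu_j$ be the measure on $\R\setminus\{0\}$ whose right and left tails beyond $\delta'$ are the values $g_{\delta'}(0)$ for the two halves of $D_j$, with the limiting parameters. By Lemma \ref{depth}, $\nu_j$ has no atoms and $\int|\theta|\,d\nu_j=m_j$.

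For $\delta'\geq\delta$, the event $\{\vartheta_j\geq\delta',\,I_j(\delta)\leq\varepsilon y\}$ is contained in $\{\inf_{\theta\geq\delta'}D_j\leq\varepsilon y\}$. Up to probability $O(\varepsilon^2)$, it contains $\{\inf_{\theta\geq\delta'+\zeta}D_j\leq\varepsilon y\}$. The same holds on the left. Letting $\varepsilon\to0$ and then $\zeta\to0$, we obtain
\begin{equation}\label{weak}
\varepsilon^{-1}\,\pr\{\vartheta_j\in d\theta,\ I_j(\delta)/\varepsilon\in dy\}\to\nu_j(d\theta)\,dy
\end{equation}
weakly on $\{|\theta|\geq\delta\}\times[0,y_0]$, for every $y_0$.

{\em Step 4: proof of (\ref{pair}).} By (\ref{box}) we may restrict $(\theta_i,\theta_j)$ to $\Omega=\{\delta\leq|\theta_i|,|\theta_j|\leq1/\delta\}$ and let $\delta\to0$ at the end. Condition on $B=B_{\{i,j\}}$, and let $y_0=\rho^{-1}\sup_\Omega|B|$. The event can be realized only where $D_i,D_j\leq\varepsilon y_0$. Its conditional probability is therefore $\lesssim\varepsilon^2y_0^2$, which permits dominated convergence.

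Outside an event of probability $O(\varepsilon^3)$, all such points are within $\zeta$ of $(\vartheta_i,\vartheta_j)$. Since $B$ is continuous and $\varepsilon^2\mu_K=O(\varepsilon^2)$ on $\Omega$, the event then lies between two events of the form
$$\{(\vartheta_i,\vartheta_j)\in\Omega_\pm,\quad\rho(I_i(\delta)+I_j(\delta))<\varepsilon(B(\vartheta_i,\vartheta_j)\pm\zeta')\}.$$
Here $\Omega_\pm$ is $\Omega$ enlarged or reduced by $\zeta$, and $\zeta'\to0$ with $\zeta$. By (\ref{weak}), and the formula for the area of a triangle, $\varepsilon^{-2}$ times the conditional probability tends to
$$\frac1{2\rho^2}\iint_\Omega(B^+)^2\,d\nu_i\,d\nu_j .$$
Since $\E(B^+)^2=|\theta_i\theta_j|/2$, (\ref{pair}) follows.\qed

\subsection{Proof of Theorem \ref{high}}\label{proofhigh}

Here $h=p$, $f_0(y)=(2\pi y^2)^{p/2}\varphi(y)$, and the constants in $\lesssim$ are absolute. Fix $b>0$.

{\em Step 1: the upper bound.} We have $f_0=e^{-bp/2+o(p)}$ on $[y_b,y_b+1]$, and $f_0'/f_0\leq-1$ on $[y_b,\infty)$. For $y\geq y_b$,
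$$\E\Psi\leq(1-(2p+1)/y^2)^{-p/2}=e^{o(p)}.$$
So (\ref{dens}) gives the upper bound in (i).

{\em Step 2: reduction of the lower bound.} Let $C'=[1/4,3/4]^p$, and let $\kappa'(t,z)$ be the probability that $X^{t,z}\leq z\sigma(t)$ on $C'$. Fix $A$, and suppose that $y\in[y_b,y_b+1]$ and $\max_j\xi_j\leq A$. Then, uniformly, $t_j\to1/2$, $V=O(1/\log p)$ and
$$\Psi\geq\exp\{-y^2(e^V-1-V)/2\}=e^{-o(p)}.$$
Since $X$ has only one highest point in $C'$, Theorem \ref{rice} gives
$$\pr\{2^pM_p>y_b\}\geq\int_{y_b}^{y_b+1}f_0(y)\,\E[\Psi\kappa';\,\max_j\xi_j\leq A]\,dy .$$
We shall show that, for fixed $0<\rho<1/2$ and large $p$, $\kappa'\geq\frac12(1-2\rho)^{2p}$ in this range. The integral is then at least $e^{-bp/2-o(p)}(1-2\rho)^{2p}\,\pr\{\xi_1\leq A\}^p$, and (i) follows by letting $\rho\to0$ and $A\to\infty$.

{\em Step 3: the depths.} Put $d=\sum_j|\theta_j|$. On $C'$ we have $|\theta_j|\leq3$ and $|\theta_j|/3\leq\mu_j\leq|\theta_j|$, so that $\Pi\geq\max\{1+d/3,\,2^{d/3}\}$. The event that defines $\kappa'$ is
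\begin{equation}\label{goal}
Y\leq\sum_jD_j+z\Big(\Pi-1-\sum_j\mu_j\Big)\quad\mbox{on }C'.
\end{equation}
Require, for every $j$, that $D_j\geq\rho z\mu_j$ everywhere, and that $D_j(\theta_j)\geq|\theta_j|^{3/4}$ for $|\theta_j|\leq e^{-p}$.

By time inversion, the first requirement for a half with drift $c$ says that a three-dimensional Brownian motion started at $ce$ avoids the ball of radius $\rho c$ around the origin. This has probability $1-\rho$. The second fails with probability $O(e^{-p/4})$, by Lemma \ref{depth} and a dyadic sum. So all requirements hold with probability at least $(1-2\rho)^{2p}$.

When they hold, the right-hand side of (\ref{goal}) is at least $\rho z(\Pi-1)$, at least $z(\Pi-1-3p)$, and at least $d^{3/4}$ if $d\leq e^{-p}$. Since $Y$ is independent of the depths, it suffices to show that, with probability tending to one, $Y$ lies below one of these three functions at every point of $C'$.

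{\em Step 4: the field $Y$.} Recall that $z\geq\sqrt{p\log p}$. A ball of radius $r$ for the $\ell^1$ norm of $\R^p$ is covered by $(3r/\eta)^p$ balls of radius $\eta\leq r$. We consider three ranges.

(a) $d\leq1$. The partial derivatives of $\prod_j(1+x_j)-1-\sum_jx_j$ are at most $2r$ on $\{x\geq0,\sum_jx_j\leq r\}$ when $r\leq1$. Hence, on $\{d\leq r\}$, we have $\E Y^2\leq r^2$ and $\E(Y(\theta)-Y(\theta'))^2\leq2r\|\theta-\theta'\|_1$. Dudley's bound gives $\E\sup_{d\leq r}Y\lesssim r\sqrt p$. Apply the Borell--TIS inequality for $r=2^{-n}$, $n\geq0$. With probability $1-O(e^{-p/2})$,
$$Y\lesssim d\big(\sqrt p+\sqrt{\log(1/d)}\big)\quad\mbox{whenever }0<d\leq1 .$$
For large $p$ this bound is below $d^{3/4}$ if $d\leq e^{-p}$, and below $\rho zd/3\leq\rho z(\Pi-1)$ otherwise.

(b) $1\leq d\leq\log^2p$. The field $Y/\Pi$ is an independent summand of $X/\sigma(t)$ in (\ref{rep}), and $\sigma(t)^2\geq4^{-p}/2$. Moreover $\E X(s)^2\leq4^{-p}$, $\E(X(s)-X(s'))^2\lesssim4^{-p}\|s-s'\|_1$ and $\|s-s'\|_1\leq\|\theta-\theta'\|_1$. So the increments of $Y/\Pi$ have variance $\lesssim\min\{1,\|\theta-\theta'\|_1\}$. Dudley's bound gives
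$$\E\sup_{d\leq\log^2p}Y/\Pi\lesssim\sqrt{p\log\log p}=o(z).$$
With probability tending to one, $Y\leq\rho z\Pi/4\leq\rho z(\Pi-1)$ in this range.

(c) $d\geq\log^2p$. Here $\Pi$ grows faster than every power of $p$. Complete $Y$ to an unconditioned tent $X$ as in (\ref{rep}). By Step 1, $X\leq2^{-p}y_{b/2}$ with probability tending to one. In that case, as $\sigma(t)=2^{-p}y/z$, $z\geq y$ and $y_b-y_{b/2}\to\infty$,
$$X/\sigma(t)\leq zy_{b/2}/y\leq z-2 .$$
Also $\E\sup_{C'}|Z+\sum_jB_j|\lesssim p$. With probability tending to one, therefore, $Y\leq(z-1)\Pi\leq z(\Pi-1-3p)$ in this range. This completes the proof of (i).

{\em Step 5: proof of (ii).} By Ehrhard's inequality \cite{Eh}, $\Phi^{-1}$ composed with the c.d.f. of the supremum of a bounded Gaussian process is concave. Let $G(y)=\Phi^{-1}(\pr\{2^pM_p\leq y\})$. By (i), $G(y_b)\sim\sqrt{bp}$ and $G(y_{4b})\sim2\sqrt{bp}$. Since $(y_b-y_{-5b})/(y_{4b}-y_b)\to2$, concavity gives
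$$G(y_{-5b})\leq-(1+o(1))\sqrt{bp}\to-\infty .$$
Thus $\pr\{y_{-5b}<2^pM_p\leq y_b\}\to1$ for every $b>0$, which is (ii).\qed

\end{document}
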